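\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\alibi}{\textnormal{\textsc{Alibi}}}
\newcommand{\relay}{\textnormal{\textsc{Relay}}}
\newcommand{\subopt}{\textnormal{\textsc{SubOpt}}}
\newcommand{\cost}{\textnormal{\textsc{Cost}}}
\newcommand{\tp}{{\pi_\dagger}}
\newcommand{\nb}{{\pi_\dagger\{s;a\}}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Reward Poisoning in Reinforcement Learning:\\ The Exact Price of Not Knowing the Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

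\begin{document}
\maketitle

\begin{abstract}
We consider an adversary who alters rewards so that no-regret learners follow a target policy, and who knows neither their algorithms, nor the environment, nor a bound on the rewards. The U2 attack of Rakhsha, Zhang, Zhu and Singla approaches the white-box cost by giving up a number of learners for exploration, each at a cost linear in the horizon. We determine when this sacrifice is necessary. If the learners are not told the horizon, it is not: we attack even a single learner with constant exploration cost and with a leading constant arbitrarily close to the white-box one. No adaptive attack, even with full knowledge, has a better constant against all such learners. If the learners are told the horizon, then giving up one learner is necessary in the worst case and is also sufficient.
\end{abstract}

\section{Introduction}
In a \emph{reward poisoning} attack, an adversary edits the feedback of a reinforcement learning (RL) agent so that the agent adopts a policy chosen by the adversary. Systems that learn from user feedback are exposed to such attacks. An adversary who knows the environment has an easy task. It subtracts a fixed penalty $\Delta^*_M$ from the rewards of unwanted actions, and any no-regret learner then abandons those actions \citep{rakhsha2020}. How much protection does a system gain when the adversary lacks this knowledge?

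\citet{rakhsha2021} studied this question for $L$ unknown learners that each act for $T$ steps. Their attack U2 feeds pure noise to up to $k_0$ learners in order to estimate the environment, and then attacks the rest. Its cost per step exceeds the white-box bound by a term of order $k_0/L$, which does not vanish as $T$ grows. They asked whether exploration and attack can be combined more adaptively, and for a more precise characterization of the cost. Later work reaches the right order of growth for one learner when the range of the mean rewards is known \citep{rangi2022}, but not the white-box constant.

The difficulty is that a no-regret guarantee concerns stationary environments. An attacker who refines its penalty during a run produces a non-stationary one, about which the guarantee appears to say nothing. We resolve this difficulty and obtain three results.
\begin{enumerate}
\item Against anytime learners, our attack \alibi{} replaces $k_0/L$ by $O(1/(LT))$ and keeps the leading constant of U2. It works for every $L\ge 1$. It also drops two assumptions of U2: that every policy visits every state, and that each learner outputs a near-optimal policy.
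\item Against learners that are told $T$, our attack \relay{} gives up exactly one learner. Its bound is explicit, and its excess penalty tends to zero as $L$ grows.
\item Both leading terms are optimal. The white-box constant cannot be lowered in any environment covered by U2, and the loss of one learner cannot be avoided when learners are told $T$.
\end{enumerate}

\section{Related Work}
\paragraph{Reward poisoning in RL.}
Our model, cost function and benchmark come from \citet{rakhsha2021}, as does the idea of overestimating the penalty using confidence bounds. The white-box attack is due to \citet{rakhsha2020}. \citet{rangi2022} give a black-box attack with total cost $\widetilde O(\sqrt T)$ on one learner with regret $\widetilde O(\sqrt T)$, assuming that the mean rewards lie in a known interval. \citet{liu2023} treat Markov games with bounded rewards, and \citet{xu2025} treat deep RL. \citet{aguilar2026} characterize attackability in linear MDPs and give a conditional black-box bound of $\widetilde O(T^{3/4})$ for UCRL-type learners. To our knowledge, no earlier attack provably reaches the white-box constant on a single learner from a guarantee for stationary environments alone.

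\paragraph{Adaptive attacks and non-stationarity.}
In bandits, \citet{jun2018} and \citet{liu2019} update the penalty online from confidence bounds, and the attack of the latter is meant for unknown learners. \citet{garcelon2020} observe that such adaptation makes the rewards non-stationary, and for this reason assume bounded rewards in their guarantee for arbitrary learners. \citet{wang2024} show that a homogeneity test detects these attacks, and that the first rewards shown limit what an attacker can do undetected. The learner in our Theorem~\ref{thm:lower-horizon} uses a test of this kind.

\paragraph{Lower bounds on attack cost.}
\citet{rangi2022} and \citet{ma2023} give lower bounds on the order of the cost, in bounded-reward RL and in adversarial bandits respectively. Ours identify leading constants. They are worst-case over learners; a known learner such as UCB can be cheaper to attack \citep{zuo2020}.

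\paragraph{Techniques.}
Changes of measure are standard in regret lower bounds \citep{lai1985}, and \citet{rakhsha2021} use one to show that learners must explore. Lemma~\ref{lem:watch} is a simple case of their argument. Lemma~\ref{lem:estimate} is a variant of the simulation lemma \citep{kearns2002}. Lemma~\ref{lem:filter} rests on the fact that rare bounded variables have a small sub-Gaussian constant \citep{kearns1998}. The new ingredient is to randomize the attack so that its own earlier, uninformed outputs become a possible outcome of its final stationary rule.

\section{Problem Setup}
\subsection{Preliminaries and Definitions}
The environment $M$ is an episodic MDP with finite state and action sets $S$ and $A$, whose sizes we also write $S$ and $A\ge2$. Episodes start from a distribution $d_0$. Playing $a$ in $s$ yields a reward $r$ with mean $R(s,a)$ and a next state with law $P_{s,a}$ on $S\cup\{\bot\}$. Rewards are $\sigma^2$-sub-Gaussian, that is, $\E e^{u(r-R(s,a))}\le e^{u^2\sigma^2/2}$ for all $u$. An episode ends at $\bot$, which is reached within $H$ steps whatever the actions.

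Policies are maps $\pi\colon S\to A$. The functions $V^\pi$ and $Q^\pi$ are the usual values with discount $\gamma\in(0,1)$, and $V^\pi(\bot)=0$. Put
\[
\mu^\pi(s)=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\Pr[s_\tau=s\mid\pi],\qquad
\rho^\pi=\sum_s\mu^\pi(s)R(s,\pi(s)),\qquad \mumin=\min_{\pi,s}\mu^\pi(s),
\]
and $\rho^*=\max_\pi\rho^\pi$. The performance difference identity \citep{kakade2002} reads
\begin{equation}\label{eq:pd}
\rho^\pi-\rho^{\pi'}=\sum_s\mu^{\pi'}(s)\bigl(V^\pi(s)-Q^\pi(s,\pi'(s))\bigr).
\end{equation}
A policy $\pi$ is \emph{$\epsilon$-optimal} if $\rho^\pi>\rho^*-\epsilon$, and \emph{$\epsilon$-robust optimal} if it is the only such policy. A step is \emph{$\epsilon$-suboptimal} if no $\epsilon$-optimal policy takes its action in its state.\footnote{The normalization of $\rho$ and the strict inequality are the conventions under which the white-box lemmas of \citet{rakhsha2021} hold as stated.} We write $\pi\{s;a\}$ for $\pi$ with its action at $s$ changed to $a$.

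\subsection{Attack Problem}
\paragraph{Learners.}
There are $L$ learners. They act one after another, each starting afresh and running for $T$ steps.
\begin{assumption}\label{ass}
There is a positive integer function $\subopt(T,\epsilon,\delta)$, which is $o(T)$ for all fixed $\epsilon,\delta>0$, with the following property. In every environment with the dynamics of $M$ and $\sigma^2$-sub-Gaussian rewards, each learner run for $T$ steps takes more than $\subopt(T,\epsilon,\delta)$ $\epsilon$-suboptimal steps with probability at most $\delta$.
\end{assumption}
A learner is \emph{anytime} if its behavior does not depend on $T$. The guarantee then applies to each initial segment of its run.

\begin{remark}
This is the first of the two learner conditions of \citet{rakhsha2021}. It follows from sublinear expected regret by Markov's inequality, because an $\epsilon$-suboptimal step contributes at least $\gamma^H\epsilon$ to the discounted regret of its episode. Our upper bounds invoke it only in environments whose mean rewards are bounded independently of $T$ and $L$. The function $\subopt$ may therefore depend on that bound.
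\end{remark}

\paragraph{Attacker.}
The attacker has a target policy $\tp$ and a margin $\epsilon>0$. The pairs $(s,\tp(s))$ are \emph{target pairs}, the others are \emph{off-target}, and a step that plays an off-target pair is a \emph{deviation}. The attacker sees states, actions and rewards, and shows the learner $r'$ in place of $r$. For a weight $\lambda>0$, it pays
\[
\cost(T,L)=\frac1{LT}\sum_{l=1}^L\sum_{t=1}^T\Bigl(|r^{(l)}_t-r'^{(l)}_t|+\lambda\,\mathbf 1\bigl[a_t^{(l)}\ne\tp(s_t^{(l)})\bigr]\Bigr).
\]
A black-box attacker knows $S,A,\gamma,d_0,\sigma$, but not $R$, $P$, the learners or $\subopt$. We assume throughout that $\mu^\tp(s)>0$ for all $s$; otherwise no rewards make $\tp$ robust optimal. We assume $\mumin>0$ only where stated.

\section{Overview of the Attacks and Main Results}
\subsection{White-box Attack}
For off-target pairs define
\[
G_M(s,a)=Q^\tp(s,a)-V^\tp(s)+\frac{\epsilon}{\mu^\nb(s)},\qquad \Delta^*_M(s,a)=\max\{G_M(s,a),0\},
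\]
and let $\Gamma=\norm{\Delta^*_M}_\infty+\lambda$.
\begin{lemma}[\citealp{rakhsha2020}]\label{lem:white}
Let $\epsilon'>0$. If an environment satisfies $V^\tp(s)-Q^\tp(s,a)\ge\epsilon'/\mu^\nb(s)$ at every off-target pair, then $\tp$ is $\epsilon'$-robust optimal in it. In particular, every deviation is $\epsilon'$-suboptimal.
\end{lemma}
Subtracting $\Delta^*_M$ from the off-target rewards thus gives, with probability at least $1-p$, the benchmark
\begin{equation}\label{eq:white}
\cost(T,L)\le\Gamma\cdot\frac{\subopt(T,\epsilon,p/L)}T.
\end{equation}

\subsection{Black-box Attacks}
Theorem 4.1 of \citet{rakhsha2021} assumes that $\mumin>0$ and that each learner also outputs a sufficiently accurate policy. It shows that with probability at least $1-4p$, U2 achieves
\begin{equation}\label{eq:u2}
\cost(T,L)\le\frac{k_0}L\Bigl(\norm R_\infty+\sigma\sqrt{2\log\tfrac{2k_0T}p}+1+\lambda\Bigr)+(\Gamma+m)\frac{\subopt(T,\epsilon,p/L)}T.
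\end{equation}
Here $m>0$ is a parameter, and $k_0\ge8\log(1/p)$ grows like $m^{-2}\log L$.

\textbf{Anytime learners.} \alibi{} never changes a target reward. It shows low rewards at an off-target pair until it has estimated that pair's penalty, and then switches to an accurate rule. With a small probability, the accurate rule also outputs the low values used earlier. The history before the switch is therefore an unlikely but possible sample from the final environment, and the learner's guarantee still applies.

\begin{theorem}\label{thm:main}
Let $m\in(0,\sigma]$ and $p\in(0,1)$, and let the learners be anytime and satisfy Assumption~\ref{ass}. There are constants $T_0,c_0,\delta_0>0$, independent of $T$ and $L$, such that for all $L\ge1$ and $T\ge T_0$, with probability at least $1-p$, \alibi{} achieves
\[
\cost(T,L)\le\frac{c_0}{LT}+(\Gamma+m)\frac{\subopt(T,\epsilon,\delta_0/L)}T.
\]
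\end{theorem}
The constants depend on $M,\tp,\sigma,\epsilon,m,p$ and $\subopt$, and the attacker does not need them. Say that the learners have \emph{rate} $f$ if $f(T)\to\infty$ and $\subopt(T,\epsilon,\delta)\le(1+o(1))f(T)$ for each fixed $\delta$. This is the case whenever the bound $f(T)$ holds with failure probability tending to zero. For such learners and any fixed $L$, including $L=1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:rate}
\cost(T,L)\le(\Gamma+m+o(1))\,f(T)/T.
\end{equation}

\textbf{Learners that are told the horizon.} \relay{} watches the first learner without interfering, gives the second a crude penalty, and gives each later learner a penalty computed from all earlier data. To state its bound, let $q=p/5$, $\kappa'=\mumin/(4H)$, and
\begin{equation}\label{eq:w}
w(x)=\sqrt{\frac2x\Bigl(S+1+\log\frac{8SAx^2}q\Bigr)},\qquad
B_0=\Bigl\lceil1+\sigma+\frac{2\norm R_\infty+4\sigma w(1)}{1-\gamma}\Bigr\rceil.
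\end{equation}
For $x\ge1$, $w(x)$ decreases and $\sqrt x\,w(x)$ increases.

\begin{theorem}\label{thm:relay}
Let $\mumin>0$ and let the learners satisfy Assumption~\ref{ass}. Put $n=\subopt(T,\epsilon,p/L)$ and $n'=\subopt(T,\mumin,q/(SA))$. Suppose $T$ is large enough that
\[
\max\{n,n'\}\le\kappa'T/2,\qquad LSe^{-\kappa'T/4}\le q,\qquad w(\kappa'T/2)\le(1-\gamma)\mumin/4.
\]
Then with probability at least $1-2p$, \relay{} achieves
\[
\cost(T,L)\le\frac\lambda L+\frac{(B_0+\lambda)n'}{LT}+(\Gamma+m_L)\frac nT,\qquad
m_L=4K_M\Bigl(\frac{SA\,w(1)}L+4\sqrt{SA}\,w(Ln)\Bigr),
\]
where $K_M\le\bigl(2\sigma+2\norm R_\infty+4\epsilon/\mumin^2\bigr)/(1-\gamma)^2$ is defined in \eqref{eq:K}.
\end{theorem}
Theorem~\ref{thm:relay} uses the learners' guarantee only at the two settings that define $n$ and $n'$, so it covers learners tuned to a fixed confidence level. As a function of $L$, and up to logarithms, the total excess over \eqref{eq:white} grows like $L^{1/2}$. With the best choice of $m$, \eqref{eq:u2} gives $L^{2/3}$.

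\subsection{Lower Bounds}
The penalty $\Delta^*_M$ was known to be the smallest fixed penalty that makes $\tp$ robust optimal. We show that adaptive attacks, including those that alter target rewards, do no better.
\begin{theorem}\label{thm:lower-constant}
Let $M$ be any environment with $\mumin>0$, and let $0<\zeta<\min\{\epsilon,1/2\}$. Let $f$ be positive, nondecreasing and unbounded, with $f(t)/t$ decreasing to $0$. There is an anytime learner, satisfying Assumption~\ref{ass} with rate $f$, such that for fixed $L$ every attack on $L$ copies of it has
\[
\cost(T,L)\ge(1-\zeta)\bigl(\Gamma-\zeta/\mumin-o(1)\bigr)f(T)/T
\]
with probability $1-o(1)$. The attacker may know both $M$ and the learner.
\end{theorem}
Since $m$ and $\zeta$ are arbitrarily small, \eqref{eq:rate} and Theorem~\ref{thm:lower-constant} show that the optimal constant against anytime learners is $\Gamma$, with or without knowledge of $M$. For other learners this knowledge matters.
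\begin{theorem}\label{thm:lower-horizon}
Fix $L\ge1$, $\zeta\in(0,1)$, and any black-box attack for one state and two actions; the attack may depend on $T$ and $L$. There are an environment with $H=1$, independent of $T$, and learners that are told $T$ and satisfy Assumption~\ref{ass}, such that for infinitely many $T$,
\[
\Pr\Bigl[\cost(T,L)\ge\frac\lambda L\Bigl(1-\frac{\lceil\sqrt T\rceil}T\Bigr)\Bigr]\ge1-\zeta.
\]
\end{theorem}
For fixed $L$, the white-box cost is $o(1)$ and Theorem~\ref{thm:relay} gives $\lambda/L+o(1)$. The worst-case price of not knowing $M$ is therefore exactly $\lambda/L$.

\section{Technical Details of the Attacks}
This section defines the attacks and states the lemmas behind them. All proofs are in the Appendix.

\subsection{Estimating the Penalty}
The penalty at $(s,a)$ depends only on that pair and on the target pairs, so the attacker never needs to explore the whole environment. Let $h_s(x)=\E[\gamma^{\tau_s}\mid s_0=x,\tp]$, where $\tau_s\ge0$ is the hitting time of $s$ and $h_s(\bot)=0$. Let $\bar h_s=\sum_xd_0(x)h_s(x)$. Summing over successive visits to $s$ gives
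\begin{equation}\label{eq:hit}
\mu^\nb(s)=\frac{(1-\gamma)\bar h_s}{1-\gamma P_{s,a}h_s}\in\bigl[(1-\gamma)\bar h_s,\ \bar h_s\bigr].
\end{equation}
Define
\begin{equation}\label{eq:K}
h_M=\min_s\bar h_s,\qquad r_M=\max_s|R(s,\tp(s))|,\qquad K_M=\frac{2(\sigma+r_M)+4\epsilon/h_M^2}{(1-\gamma)^2}.
\end{equation}
By \eqref{eq:hit}, $h_M>0$ and $h_M\ge\mumin$.

Let $N(s,a)$ count the plays of $(s,a)$ by all learners so far, and let $N_\dagger=\min_sN(s,\tp(s))$. Let $\widehat M=(\widehat R,\widehat P)$ be the empirical model built from the unpoisoned data. For off-target pairs set
\[
\err(s,a)=K_{\widehat M}\bigl(w(N(s,a))+w(N_\dagger)\bigr),\qquad
\widehat\Delta(s,a)=\max\{G_{\widehat M}(s,a)+\err(s,a),0\}.
\]
If either count is zero, or if $w(N_\dagger)>(1-\gamma)h_{\widehat M}/2$, set $\err(s,a)=\infty$ and $\widehat\Delta(s,a)=0$ instead. Computing these quantities takes $S+1$ linear solves. Let $\cE$ be the event that, at all times and for all pairs played so far,
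\begin{equation}\label{eq:conf}
|\widehat R(s,a)-R(s,a)|\le\sigma w(N(s,a)),\qquad\norm{\widehat P_{s,a}-P_{s,a}}_1\le w(N(s,a)).
\end{equation}

\begin{lemma}\label{lem:estimate}
We have $\Pr[\cE]\ge1-q$. Whenever \eqref{eq:conf} holds:
\begin{enumerate}
\item[(a)] if $\err(s,a)<\infty$, then $\Delta^*_M(s,a)\le\widehat\Delta(s,a)\le\Delta^*_M(s,a)+2\,\err(s,a)$;
\item[(b)] if $N(s,a),N_\dagger\ge1$ and $w(N_\dagger)\le(1-\gamma)h_M/4$, then $\err(s,a)\le2K_M\bigl(w(N(s,a))+w(N_\dagger)\bigr)$.
\end{enumerate}
\end{lemma}

Data on the target pairs arrives as long as deviations are rare. Put $\kappa=h_M/(4H)$.
\begin{lemma}\label{lem:visit}
Consider the first $t\ge H$ steps of any learner under any attack.
\begin{enumerate}
\item[(a)] With probability at least $1-Se^{-\kappa t/4}$, for every $s$ the plays of $(s,\tp(s))$ and the deviations together number at least $\kappa t$.
\item[(b)] Given the past, each episode visits any given state with probability at least $\mumin$. With probability at least $1-Se^{-\kappa't/4}$, every state is visited at least $\kappa't$ times.
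\end{enumerate}
\end{lemma}

Before the estimates are accurate, we use a crude level. For a set of pairs that have been played, let $\bar r$ be the maximum over the set of $|\text{first reward of the pair}|+\sigma w(1)$, with $\bar r=0$ for the empty set. Put
\begin{equation}\label{eq:B}
B=\lceil1+\sigma+2\bar r/(1-\gamma)\rceil.
\end{equation}
If \eqref{eq:conf} has held so far, then $|R|\le\bar r$ on the set and $B\le B_0$.

\subsection{The \alibi{} Attack}
Take an integer $B\ge1$, numbers $b,g\ge0$ and $\theta\in(0,1]$. Set
\[
D=B+b+g,\qquad\eta=\exp\bigl(-5D^2/(\theta\sigma)^2\bigr).
\]
The \emph{filter} $F(B,b,\theta,g)$ maps a reward $r$ to $(1-\theta)r-g$ with probability $1-\eta$. Otherwise it takes its \emph{rare branch} and outputs a uniform element of $\{-1,\dots,-B\}$. The factor $1-\theta$ shrinks the noise to make room for the rare branch, so the learner faces no more noise than it was promised.

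\begin{lemma}\label{lem:filter}
If $r$ is $\sigma^2$-sub-Gaussian with mean $R$ and $(1-\theta)|R|\le b$, then the output of $F(B,b,\theta,g)$ is $\sigma^2$-sub-Gaussian with mean at most $(1-\theta)R-g+\theta\sigma$. Moreover $\eta D\le\theta\sigma$.
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \alibi.} All off-target pairs start \emph{open}. The level $B$ is given by \eqref{eq:B} for the set of target pairs played so far. At every step of every learner:
\begin{enumerate}
\item At a target pair, show the true reward. At an open pair, apply $F(B,0,1,B)$. At a locked pair, apply its stored filter.
\item Record the observation and update $B$, $\err$ and $\widehat\Delta$.
\item \emph{Lock} each open pair with $\err(s,a)\le m/8$ by storing $F(B,b,\theta,g)$ for it permanently. Here $b=\lceil|\widehat R(s,a)|+2\sigma\rceil$, $\theta=m/(8b)$, and $g$ is the least multiple of $m/8$ that is at least $\widehat\Delta(s,a)+m/8$.
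\end{enumerate}
\end{minipage}}
\end{center}
The level $B$ never decreases, and it is final before any pair is locked. At a lock we have $2\sigma w(N(s,a))\le\err(s,a)\le\sigma/8$. Hence, under \eqref{eq:conf}, Lemma~\ref{lem:estimate}(a) gives
\begin{equation}\label{eq:lock}
|R(s,a)|+\sigma\le b\le|R(s,a)|+3\sigma+1,\qquad \Delta^*_M(s,a)+\tfrac m8\le g\le\Delta^*_M(s,a)+\tfrac m2.
\end{equation}
By Lemma~\ref{lem:filter}, the output of such a filter has mean at most
\begin{equation}\label{eq:lockmean}
R(s,a)-g+\theta b\le R(s,a)-\Delta^*_M(s,a).
\end{equation}

A \emph{configuration} $\phi$ assigns the identity or the zero map to each target pair, and a filter to each off-target pair. Applying it at every step defines a stationary environment $M_\phi$. Call $\phi$ \emph{$\epsilon'$-good} if $M_\phi$ has $\sigma^2$-sub-Gaussian rewards and $\tp$ is $\epsilon'$-robust optimal in it. Let $\Phi$ be the set of configurations in which each filter has $B\le B_0$ and is either $F(B,0,1,B)$, or $F(B,b,m/(8b),g)$ with $b\in\mathbb Z$ and $g\in\frac m8\mathbb Z$ satisfying \eqref{eq:lock}. This set is finite and does not depend on $T$ or $L$. Let $\eta_*$ be the least value of $\eta/B$ among its filters, and put
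\[
\Lambda(k)=|\Phi|\,\bigl((SAB_0+1)/\eta_*\bigr)^k.
\]

We realize the filters' randomness by independent seeds, one for the $i$-th play of each pair by each learner. A \emph{script} $y$ for $\phi$ gives each off-target pair a finite list of values from the rare branch of its filter. Its \emph{length} is the total length of the lists. The \emph{scripted attack} $(\phi,y)$ shows the listed values at the first plays of each pair, and applies $\phi$ at all other plays. The first $t$ steps of a learner have a \emph{$(k,\epsilon')$-alibi} if the rewards shown in them are those that some scripted attack $(\phi,y)$ would show with the same seeds, where $\phi\in\Phi$ is $\epsilon'$-good and $y$ has length at most $k$. Both $\phi$ and $y$ may be chosen in hindsight.

\begin{lemma}\label{lem:alibi}
Fix an anytime learner, $t\le T$, $k\ge0$ and $\epsilon',\delta>0$. With probability at most $\delta$, its first $t$ steps have a $(k,\epsilon')$-alibi and yet contain more than $\subopt(t,\epsilon',\delta/\Lambda(k))$ deviations.
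\end{lemma}

The plays of open pairs will form the script, so we need to bound their number. We do this by applying Lemma~\ref{lem:alibi} once for each change of the attacker's rule.
\begin{lemma}\label{lem:open}
There are $T_0$ and $k$, independent of $T$ and $L$, with the following property. If $T\ge T_0$, then with probability at least $1-3q$ the event $\cE$ holds, the first learner plays every target pair, and open pairs are played at most $k$ times by all learners together.
\end{lemma}

\subsection{The \relay{} Attack}
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2: \relay.} Target rewards are never changed.
\begin{enumerate}
\item Show learner $1$ the true rewards.
\item Compute $B$ from \eqref{eq:B} for the set of all pairs played by learner $1$. Subtract $B$ from the off-target rewards of learner $2$.
\item Before each learner $l\ge3$, compute $\widehat\Delta$. Subtract it from the off-target rewards throughout that learner's run.
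\end{enumerate}
\end{minipage}}
\end{center}
Each learner now faces a stationary environment. The first one reveals the scale of the rewards unprompted, because a pair that it never tries could be the best one.
\begin{lemma}\label{lem:watch}
Under the conditions of Theorem~\ref{thm:relay}, with probability at most $q$ learner $1$ visits every state at least $\kappa'T$ times and yet leaves some pair unplayed.
\end{lemma}
After that, the attacker overpays at a pair only when the pair is played, and each such play improves its estimate for the next learner.

\section{Conclusions and Discussion}
Hiding the environment from the attacker gives anytime no-regret learners no protection to first order in $T$. For learners that are told the horizon, it protects exactly one learner in the worst case. These results answer, to first order, the question of \citet{rakhsha2021} on the cost of black-box attacks.

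Theorem~\ref{thm:main} is an asymptotic statement. Its constants come from a recursion of depth $SA+1$ and are very large, so at moderate horizons Theorem~\ref{thm:relay} is the relevant bound. It also uses the learners' guarantee at very small failure probabilities. It therefore does not cover a learner that stops learning for good when a test of fixed level fires, which is consistent with the detection results of \citet{wang2024}. We leave open the best possible constants, whether one can take $m=0$, and whether Theorems~\ref{thm:relay} and~\ref{thm:lower-constant} extend to $\mumin=0$.

\appendix
\section*{Appendix: Table of Contents}
\begin{itemize}
\item Appendix~\ref{app:white}: the white-box attack.
\item Appendix~\ref{app:estimate}: estimation of the penalty.
\item Appendix~\ref{app:main}: \alibi{} and Theorem~\ref{thm:main}.
\item Appendix~\ref{app:relay}: \relay{} and Theorem~\ref{thm:relay}.
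\item Appendix~\ref{app:lower}: Theorems~\ref{thm:lower-constant} and~\ref{thm:lower-horizon}.
\end{itemize}

\section{Proof for the white-box attack}\label{app:white}
We include the argument to show that it does not need $\mumin>0$.
\begin{proof}[Proof of Lemma~\ref{lem:white}]
By \eqref{eq:pd}, $\rho^\tp-\rho^\nb\ge\epsilon'$ for every off-target pair. The hypothesis also makes $\tp$ greedy for its own values, so it is optimal from every state. Let $\pi$ differ from $\tp$ in at least two states. At any such state, $V^\pi(s)\le Q^\tp(s,\pi(s))<V^\tp(s)$. Thus $\pi$ is not optimal in the MDP that allows only the actions $\pi(x)$ and $\tp(x)$ at each $x$. By the policy improvement theorem, we can switch one of the differing states to its target action without decreasing $\rho$. Repeating this until one differing state remains gives $\rho^\pi\le\rho^\tp-\epsilon'$.
\end{proof}

\section{Proofs for the estimation of the penalty}\label{app:estimate}
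\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
We may take the successive observations of each pair from an i.i.d.\ sequence. For its first $N$ terms, the reward bound in \eqref{eq:conf} fails with probability at most $2e^{-Nw(N)^2/2}$. By \citet{weissman2003}, the empirical law of $N$ samples on $j$ points has $\ell_1$ error above $z$ with probability at most $2^je^{-Nz^2/2}$. With $j=S+1$, the two failure probabilities total at most $3q/(8SAN^2)$. Summing over $N$ and over pairs gives $\Pr[\cE]\ge1-q$.

We next prove a perturbation bound. Let $M$ and $M'$ be any two discounted models with $h_M>0$. Suppose their mean rewards and transitions differ by at most $\sigma x$ and $x$ (in $\ell_1$) at $(s,a)$, and by at most $\sigma y$ and $y$ at each target pair, where $y\le(1-\gamma)h_M/2$. We claim that
\begin{equation}\label{eq:lip}
|G_{M'}(s,a)-G_M(s,a)|\le K_M(x+y).
\end{equation}
Write $V$ and $V'$ for the values of $\tp$, so that $\norm V_\infty\le r_M/(1-\gamma)$. Along $\tp$ we have $V'-V=(R'-R)+\gamma(P'-P)V+\gamma P'(V'-V)$. The same identity without rewards holds for $h'_s-h_s$ away from $s$, and $h'_s(s)=h_s(s)=1$. Therefore
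\begin{equation}\label{eq:sim}
\norm{V'-V}_\infty\le\frac{(\sigma+r_M)y}{(1-\gamma)^2},\qquad\norm{h'_s-h_s}_\infty\le\frac y{1-\gamma}.
\end{equation}
So $R(s,a)+\gamma P_{s,a}V-V(s)$ changes by at most $(\sigma+r_M)(x+2y)/(1-\gamma)^2$. Let $u=1-\gamma P_{s,a}h_s\in[0,1]$, and define $u'$ likewise. Then $|u'-u|\le x+y/(1-\gamma)$ and $\bar h'_s\ge h_M/2$. Since $h_M\le1$,
\[
\Bigl|\frac{u'}{\bar h'_s}-\frac u{\bar h_s}\Bigr|\le\frac{|u'-u|}{\bar h'_s}+\frac{|\bar h'_s-\bar h_s|}{\bar h_s\bar h'_s}\le\frac{4(x+y)}{(1-\gamma)h_M^2}.
\]
By \eqref{eq:hit}, the last term of $G_M$ is $\epsilon u/((1-\gamma)\bar h_s)$. Adding the two contributions proves \eqref{eq:lip}.

For (a), apply \eqref{eq:lip} with $\widehat M$ as the base model, $x=w(N(s,a))$ and $y=w(N_\dagger)$. This gives $|G_M(s,a)-G_{\widehat M}(s,a)|\le\err(s,a)$, which implies (a).

For (b), \eqref{eq:sim} gives $h_{\widehat M}\ge3h_M/4$. Hence $w(N_\dagger)\le(1-\gamma)h_{\widehat M}/2$ and $\err(s,a)$ is finite. Also $r_{\widehat M}\le r_M+\sigma/4$, so $K_{\widehat M}\le2K_M$.
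\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visit}]
The first $\lfloor t/H\rfloor\ge t/(2H)$ episodes end by step $t$.

(a) Couple an episode with one that follows $\tp$, so that they agree until the first deviation. The latter visits $s$ with probability at least $\bar h_s\ge h_M$. So, given the past, each episode contains a deviation or a play of $(s,\tp(s))$ with probability at least $h_M$. The number of such episodes dominates a binomial variable with mean at least $2\kappa t$. By the Chernoff bound, it is below $\kappa t$ with probability at most $e^{-\kappa t/4}$. Take a union bound over $s$.

(b) The probability of visiting $s$ is at least the normalized discounted occupancy of $s$. Among all history-dependent strategies, this occupancy is minimized by a deterministic stationary policy, so it is at least $\mumin$. Conclude as in (a).
\end{proof}

\section{Proof of the main theorem}\label{app:main}
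\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\xi$ be the indicator of the rare branch and $-U$ its output; the pair $(\xi,U)$ is independent of $r$. With $x=(1-\theta)R-g$ and $W=\xi(-U-x)$, the filter outputs
\[
x+(1-\xi)(1-\theta)(r-R)+W.
\]
We have $|W|\le D$ and $\Pr[W\ne0]\le\eta$. Put $v=\theta^2\sigma^2$ and $z=D^2/v$, so that $\eta=e^{-5z}$. Then $|\E W|\le\eta D=\theta\sigma\sqrt z\,e^{-5z}\le\theta\sigma$, which gives the bound on the mean.

Let $\psi(u)=\log\E e^{u(W-\E W)}$. If $|u|\ge4D/v$, then $\psi(u)\le2|u|D\le u^2v/2$. Otherwise
\[
\psi(u)\le\E[e^{uW}-1-uW]\le\tfrac12\eta u^2D^2e^{|u|D}\le\tfrac12u^2v\,ze^{-z}\le u^2v/2.
\]
Given $(\xi,U)$, the middle term of the output is centered and $(1-\theta)^2\sigma^2$-sub-Gaussian. So the output is sub-Gaussian with parameter $((1-\theta)^2+\theta^2)\sigma^2\le\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alibi}]
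Call a run \emph{bad} if its first $t$ steps contain more than $\subopt(t,\epsilon',\delta/\Lambda(k))$ deviations. Fix an $\epsilon'$-good $\phi\in\Phi$ and a script $y$ for it of length at most $k$. The learner is anytime, so by Assumption~\ref{ass} its run in $M_\phi$ is bad with probability at most $\delta/\Lambda(k)$.

Consider the event that the first seeds of each pair select the rare branch and the values listed in $y$. It has probability at least $\eta_*^k$, and it is independent of all other randomness. Conditioned on it, the run in $M_\phi$ has the law of the run under $(\phi,y)$. The latter is therefore bad with probability at most $\eta_*^{-k}\delta/\Lambda(k)$.

A script of length at most $k$ can be encoded by $k$ symbols, each either a blank or a pair together with a value. So there are at most $|\Phi|(SAB_0+1)^k$ choices of $(\phi,y)$. Run all of them on the same learner randomness, environment randomness and seeds as the actual run. With probability at least $1-\delta$, none is bad. If the actual run has a $(k,\epsilon')$-alibi, then by induction on the step it coincides with one of these runs for $t$ steps.
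\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Let $N_0$ be the least positive integer with $w(N_0)\le\min\{(1-\gamma)h_M/4,\ m/(32K_M)\}$. By Lemma~\ref{lem:estimate}(b), on $\cE$,
\begin{equation}\label{eq:N0}
\text{an off-target pair is locked once }N(s,a)\ge N_0\text{ and }N_\dagger\ge N_0.
\end{equation}
Let $\epsilon_1=\min\{\epsilon,(1-\gamma)h_M\}$, $q_1=q/(SA+1)$ and $t_0=0$. For $j=0,\dots,SA$, let $t_{j+1}$ be the least integer $t\ge\max\{t_j,H\}$ such that
\[
Se^{-\kappa t/4}\le q_1\qquad\text{and}\qquad\subopt\bigl(t,\epsilon_1,q_1/\Lambda(t_j)\bigr)\le\kappa t-N_0.
\]
It exists because $\subopt$ is sublinear. Put $T_0=t_{SA+1}$ and $k=T_0+SAN_0$.

By Lemmas~\ref{lem:estimate}, \ref{lem:visit} and~\ref{lem:alibi}, with probability at least $1-3q$ the event $\cE$ holds and, for every $j\le SA$, the first $t_{j+1}$ steps of learner $1$ satisfy the following:
\begin{enumerate}
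\item[(i)] the conclusion of Lemma~\ref{lem:visit}(a);
\item[(ii)] if they have a $(t_j,\epsilon_1)$-alibi, they contain at most $\kappa t_{j+1}-N_0$ deviations.
\end{enumerate}
We work on this event.

Call a step an \emph{update} if a target pair is played for the first time or some pair is locked. Filters change only at the end of an update, and there are at most $SA$ updates. Let $\tau_j$ be the step of the $j$-th update in the run of learner $1$, with $\tau_0=0$ and $\tau_j=\infty$ if there is none. Take the least $j\ge0$ with $\tau_{j+1}>t_{j+1}$. Then $j\le SA$ and $\tau_j\le t_j$.

Let $\phi$ consist of the filters in force after step $\tau_j$, the identity on the target pairs played by then, and the zero map on the other target pairs. On $\cE$ we have $\phi\in\Phi$. Let $y$ list the rewards shown at open plays up to step $\tau_j$. These are the first plays of their pairs. Their values lie in the rare branches of $\phi$, because $B$ never decreases. There is no update after $\tau_j$ up to step $t_{j+1}$, so the filters stay fixed and the zeroed pairs stay unplayed. Hence the first $t_{j+1}$ steps agree with $(\phi,y)$, and $y$ has length at most $t_j$.

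We check that $\phi$ is $\epsilon_1$-good. The rewards of $M_\phi$ are $\sigma^2$-sub-Gaussian by Lemma~\ref{lem:filter}. Its target means are at most $\bar r$ in absolute value, so $|V^\tp|\le\bar r/(1-\gamma)$ in $M_\phi$. An open pair has mean at most $\sigma-B$. By \eqref{eq:B} and \eqref{eq:hit}, it satisfies
\[
V^\tp(s)-Q^\tp(s,a)\ge B-\sigma-\frac{2\bar r}{1-\gamma}\ge1\ge\frac{\epsilon_1}{\mu^\nb(s)}.
\]
If some pair is locked, then all target pairs have been played, so $V^\tp$ is the same in $M_\phi$ as in $M$. By \eqref{eq:lockmean}, each locked pair then has $V^\tp(s)-Q^\tp(s,a)\ge\epsilon/\mu^\nb(s)$ in $M_\phi$. Lemma~\ref{lem:white} shows that $\phi$ is $\epsilon_1$-good.

Now (i) and (ii) give $N_\dagger\ge N_0$ by step $t_{j+1}\le T_0$. By \eqref{eq:N0}, after step $T_0$ of learner $1$ each pair is played at most $N_0$ more times while open. So there are at most $k$ open plays in total.
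\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T_0$ and $k$ from Lemma~\ref{lem:open}. Put $\delta_0=q/\Lambda(k)$ and $J=L\cdot\subopt(T,\epsilon,\delta_0/L)$.

\emph{Number of deviations.} On the event of Lemma~\ref{lem:open}, the whole run of each learner has a $(k,\epsilon)$-alibi, built as follows. Use the identity on target pairs, and the stored filter on each pair that is locked by the end of the run. To each pair still open, assign the filter that step 3 of Algorithm 1 would store if $\widehat R=R$ and $\widehat\Delta=\Delta^*_M$, using the final $B$. This filter satisfies \eqref{eq:lock}. The resulting configuration is in $\Phi$, and it is $\epsilon$-good by Lemma~\ref{lem:filter}, \eqref{eq:lockmean} and Lemma~\ref{lem:white}. As the script, take the rewards shown at all open plays of this learner.

Apply Lemma~\ref{lem:alibi} with $t=T$ and $\delta=q/L$ to each learner. Outside a further event of probability $q$, there are at most $J$ deviations in total.

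\emph{Cost of a deviation.} Let $X_i=|r-r'|$ at the $i$-th deviation, counted over all learners. Set $X_i=0$ if there is no such step or if \eqref{eq:conf} has failed before it. Let $\E_i$ denote expectation given the history up to the action of that step. We have $X_i\le|r|+B_0+\norm{\Delta^*_M}_\infty+m$, and $r$ has variance at most $\sigma^2$. Hence
\[
\E_iX_i^2\le v^2,\qquad\text{where } v=\norm R_\infty+\sigma+B_0+\norm{\Delta^*_M}_\infty+m.
\]
In particular, $\E_iX_i\le v$ at an open pair. At a locked pair, unless $X_i$ is set to zero, \eqref{eq:lock} gives $\E_i|r|\le b$. Using $\eta D\le\theta\sigma\le\theta b=m/8$, we get
\[
\E_iX_i\le g+\theta b+\eta(b+B)\le\norm{\Delta^*_M}_\infty+\tfrac m2+\tfrac m8+\tfrac m8.
\]
By Kolmogorov's maximal inequality for martingales, with probability at least $1-q$,
\[
\max_{j\le J}\sum_{i\le j}(X_i-\E_iX_i)\le v\sqrt{J/q}\le\frac{mJ}4+\frac{v^2}{mq}.
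\]

Steps at target pairs cost nothing. So with probability at least $1-5q=1-p$,
\[
LT\cdot\cost(T,L)\le\lambda J+kv+\bigl(\norm{\Delta^*_M}_\infty+\tfrac{3m}4\bigr)J+\frac{mJ}4+\frac{v^2}{mq}=(\Gamma+m)J+c_0,
\]
where $c_0=kv+v^2/(mq)$.
\end{proof}

\section{Proofs for the \relay{} attack}\label{app:relay}
\begin{proof}[Proof of Lemma~\ref{lem:watch}]
Fix $(s,a)$. Let $M^+$ be $M$ with the reward at $(s,a)$ replaced by the constant $1+2\norm R_\infty/\mumin$. In $M^+$, a policy that plays $a$ at $s$ has $\rho\ge\norm R_\infty+\mumin$, and any other policy has $\rho\le\norm R_\infty$. So every other action at $s$ is $\mumin$-suboptimal.

The event that $s$ is visited at least $\kappa'T$ times while $(s,a)$ is never played has the same probability in $M$ and in $M^+$. In $M^+$ it entails more than $n'$ steps that are $\mumin$-suboptimal, so its probability is at most $q/(SA)$. Sum over pairs.
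\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
By Lemmas~\ref{lem:estimate}, \ref{lem:visit}(b) and~\ref{lem:watch}, with probability at least $1-3q$ the event $\cE$ holds, every learner visits every state at least $\kappa'T$ times, and learner $1$ plays every pair. (The second condition on $T$ implies $T\ge H$ and $\kappa'T/2\ge1$.)

Each learner's penalty is fixed before it starts, so Assumption~\ref{ass} applies conditionally on the past. Outside a further event of probability $q+p$, the following therefore hold. If $\tp$ is $\mumin$-robust optimal for learner $2$, that learner deviates at most $n'$ times. For each $l\ge3$, if $\tp$ is $\epsilon$-robust optimal for learner $l$, that learner deviates at most $n$ times. We work on the intersection of these events, which has probability at least $1-2p$.

Learner $1$ costs at most $\lambda T$. For learner $2$ we have $\bar r\ge\norm R_\infty$, so after the penalty every off-target pair has $V^\tp(s)-Q^\tp(s,a)\ge1\ge\mumin/\mu^\nb(s)$. By Lemma~\ref{lem:white}, this learner deviates at most $n'$ times and costs at most $(B_0+\lambda)n'$.

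Let $N_l(s,a)$ and $N_{\dagger,l}$ be the counts after $l-1$ learners. We show by induction on $l\ge3$ that $N_{\dagger,l}\ge(l-2)\kappa'T/2$ and that learner $l$ deviates at most $n$ times. Each of the learners $2,\dots,l-1$ deviates at most $\kappa'T/2$ times, so it plays every target pair at least $\kappa'T/2$ times. This gives the first claim. Since $\mumin\le h_M$ and $n\le\kappa'T/2$, Lemma~\ref{lem:estimate} then shows that the penalty $\widehat\Delta_l$ of learner $l$ satisfies
\begin{equation}\label{eq:excess}
0\le\widehat\Delta_l(s,a)-\Delta^*_M(s,a)\le4K_M\bigl(w(N_l(s,a))+w((l-2)n)\bigr).
\end{equation}
The second claim follows from Lemma~\ref{lem:white}.

It remains to sum \eqref{eq:excess} over the deviations. Since $\sqrt x\,w(x)$ increases,
\begin{equation}\label{eq:sumw}
\sum_{j=1}^iw(j)\le2\sqrt{iLn}\,w(Ln)\qquad\text{for }i\le Ln.
\end{equation}
Fix an off-target pair and drop it from the notation. Let $n_l=N_{l+1}-N_l\le n$ and $i=\sum_{l\ge3}n_l$. Since $w$ decreases and $N_3\ge1$,
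\[
\sum_{l\ge3}n_lw(N_l)\le n\sum_{l\ge3}\bigl(w(N_l)-w(N_{l+1})\bigr)+\sum_{l\ge3}n_lw(N_{l+1})\le n\,w(1)+\sum_{j=1}^iw(j).
\]
The numbers $i$ sum to at most $Ln$ over all off-target pairs. By \eqref{eq:sumw} and the Cauchy--Schwarz inequality, the right-hand sides sum to at most $SA\,n\,w(1)+2\sqrt{SA}\,Ln\,w(Ln)$. For the other term of \eqref{eq:excess},
\[
\sum_{l=3}^Ln\,w((l-2)n)\le\sum_{j=1}^{Ln}w(j)\le2Ln\,w(Ln).
\]
So learners $3,\dots,L$ together cost at most $(\Gamma+m_L)Ln$. Add the first two learners and divide by $LT$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower-constant}]
Let $(s^*,a^*)$ be an off-target pair that maximizes $\Delta^*_M$, and let $\pi^\circ=\tp\{s^*;a^*\}$.

\emph{The learner.} Before step $t$, let $N_t$ be the learner's own counts, and let $R_t$ be the averages of the rewards shown to it, with value zero at unplayed pairs. Let $\rho_t$, $V^*_t$ and $Q^*_t$ refer to the model $(R_t,P)$. In state $s$ the learner follows the first rule that applies.
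\begin{enumerate}
\item If $\min_aN_t(s,a)<\sqrt{f(t)}$, play a least played action.
\item If $s=s^*$ and $N_t(s^*,a^*)<f(t)$, play $a^*$.
\item If $s=s^*$, $N_t(s^*,a^*)<\sqrt{tf(t)}$ and $\rho_t^{\pi^\circ}\ge\rho_t^*-\epsilon+\zeta$, play $a^*$.
\item Play a maximizer of $Q^*_t(s,\cdot)$.
\end{enumerate}

\emph{Its guarantee.} Take any environment allowed by Assumption~\ref{ass}, with mean rewards $R'$. Once $\sqrt{f(t)}\ge j$, rule 1 brings all counts at $s$ up to $j$ within $Aj$ visits to $s$. Moreover, for each pair, some average of at least $j$ initial rewards errs by more than $z$ with probability at most $\sum_{i\ge j}2e^{-iz^2/(2\sigma^2)}$. Together with Lemma~\ref{lem:visit}(b), this gives for all $z,\delta>0$ a time $t(z,\delta)$, independent of the reward laws, with the following property. With probability at least $1-\delta$, we have $\norm{R_t-R'}_\infty\le z$ for all $t\ge t(z,\delta)$.

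From then on, every $\rho_t^\pi$ is accurate to within $z$. If $2z<\epsilon'$, rule 4 is then never $\epsilon'$-suboptimal. Rules 1 to 3 are used $o(T)$ times, so Assumption~\ref{ass} holds. If $2z<\zeta$, neither rule 3 nor rule 4 is then $\epsilon$-suboptimal. Rules 1 and 2 are used at most $SA\lceil\sqrt{f(T)}\rceil+\lceil f(T)\rceil$ times, so the learner has rate $f$.

\emph{The cost of attacking it.} Since $L$ is fixed, it suffices to treat one learner, uniformly over attacks. Write $f=f(T)$. Split the steps after $\lceil(1-\zeta)T\rceil$ into consecutive \emph{sweeps}, each ending as soon as it has visited every state. With probability $1-o(1)$:
\begin{enumerate}
\item[(i)] each state is visited at least $\kappa'\lfloor T/2\rfloor$ times in the first $\lfloor T/2\rfloor$ steps;
\item[(ii)] more than $\Gamma f/\lambda$ sweeps end by step $T$;
\item[(iii)] for each pair and all $j\ge f/2$, the average of its first $j$ true rewards is within $f^{-1/4}$ of its mean.
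\end{enumerate}
Item (i) is Lemma~\ref{lem:visit}(b), and (iii) follows from the tail sum above. For (ii), extend the run past $T$ if necessary. By Lemma~\ref{lem:visit}(b), a sweep has conditional expected length at most $2SH/\mumin$. Since $f=o(T)$, Markov's inequality gives (ii).

Assume (i)--(iii), and assume that the total cost $C$ for this learner is at most $\Gamma f$, since otherwise we are done. There are then at most $\Gamma f/\lambda$ deviations, so some sweep $I$ contains none. Throughout $I$, each target pair has $\Omega(T)$ plays and total corruption $O(f)$. Hence $R_t=R+o(1)$ on target pairs. The off-target averages are constant during $I$. The function $Q^*$ is $(1-\gamma)^{-1}$-Lipschitz in the rewards, so $Q^*_t$ varies by $o(1)$ over $I$.

Every step of $I$ uses rule 4, because the target counts exceed $\sqrt f$ and so the other rules would deviate. Since $I$ visits every state, $V_t^*(s)-Q^*_t(s,\tp(s))=o(1)$ for all $s$ and all $t\in I$. By \eqref{eq:pd}, $\rho^*_t-\rho_t^\tp=o(1)$ on $I$.

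Take $t\in I$ with $s_t=s^*$, and let $N=N_t(s^*,a^*)$. Rule 2 does not apply, so $N\ge f(t)\ge(1-\zeta)f$. For large $T$ we also have $N\le\Gamma f/\lambda<\sqrt{tf(t)}$. Rule 3 does not apply either, so
\[
\rho_t^\tp-\rho_t^{\pi^\circ}\ge\epsilon-\zeta-o(1).
\]
Let $\bar c$ be the average of $r-r'$ over these $N$ plays. By (iii), $R_t(s^*,a^*)=R(s^*,a^*)-\bar c+o(1)$. Applying \eqref{eq:pd} in $M$,
\[
\rho_t^\tp-\rho_t^{\pi^\circ}=\mu^{\pi^\circ}(s^*)\bigl(V^\tp(s^*)-Q^\tp(s^*,a^*)+\bar c\bigr)+o(1).
\]
Thus $\bar c\ge G_M(s^*,a^*)-\zeta/\mumin-o(1)$, and so $|\bar c|\ge\norm{\Delta^*_M}_\infty-\zeta/\mumin-o(1)$. The theorem follows from $C\ge N(|\bar c|+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-horizon}]
Let $a_\dagger$ be the target action and $a_0$ the other one. The rewards are deterministic: $0$ for $a_0$, and $-Z$ for $a_\dagger$, where $Z$ is chosen below. Let $j_0=\lceil\sqrt T\rceil$. Let $k=k(T)\ge j_0$ be a sublinear function, also chosen below.

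\emph{The learner.} It first plays $a_0$ for $k$ steps. Let $Y_T$ be the average of the first $j_0$ rewards shown, and let $Y'$ be the average of all $k$. If $|Y_T-Y'|>1$, it plays $a_0$ until the end. Otherwise it plays $a_\dagger$ for $j_0$ steps, and continues as long as the average reward shown for $a_\dagger$ is at least $Y'$. Once this fails, it plays $a_0$ until the end.

\emph{Its guarantee.} Fix $\epsilon'>0$. In a stationary environment, with probability $1-o(1)$ uniformly over reward laws, every average of at least $j_0$ initial rewards of an action is within $\min\{\epsilon',1\}/3$ of its mean. Then $|Y_T-Y'|\le1$. An $\epsilon'$-suboptimal action has a mean at least $\epsilon'$ below the other. It is played $k$ times if it is $a_0$, and at most $j_0$ times if it is $a_\dagger$. So Assumption~\ref{ass} holds, with $\subopt(T,\epsilon',\delta)=k(T)$ for all $T$ large enough in terms of $\epsilon'$ and $\delta$.

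\emph{Choice of $Z$ and $k$.} For the first learner, the law of $Y_T$ depends on neither $Z$ nor $k$, since the attacker has seen only $a_0$ and zero rewards. Along some subsequence of horizons, these laws converge weakly to a law $\nu$ on the compact space $[-\infty,\infty]$. Choose $Z$ with $\nu((-\infty,\lambda+1-Z])<\zeta$. The sets $C_i=[-\lambda i-1,\ \lambda+1-Z]$ are closed. By the portmanteau theorem there are horizons $T_1<T_2<\cdots$ with $T_i\ge i^2$ and $\Pr[Y_{T_i}\in C_i]<\zeta$. Put $k(T_i)=\lceil T_i/i\rceil$, and $k(T)=\lceil\sqrt T\rceil$ for all other $T$. Then $k\ge j_0$ and $k=o(T)$.

\emph{The cost.} Let $T=T_i$ and suppose $Y_T\notin C_i$. We show that the first learner costs at least $\lambda(T-j_0)$. If $|Y_T-Y'|>1$, it deviates at every step. Otherwise there are two cases.

If $Y_T<-\lambda i-1$, then $Y'<-\lambda i$. The corruption in the first $k$ steps is then at least $k\lambda i\ge\lambda T$.

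If $Y_T>\lambda+1-Z$, then $Y'>\lambda-Z$. Let $j$ be the number of plays of $a_\dagger$. The deviations cost $\lambda(T-j)$, which suffices if $j\le j_0$. If $j>j_0$, the first $j-1$ rewards shown for $a_\dagger$ average at least $Y'$, while the true ones equal $-Z$. This corruption costs at least $\lambda(j-1)$, for a total of at least $\lambda(T-1)$.

Dividing by $LT$ completes the proof.
\end{proof}

\end{document}
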